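# Regularity and Arbitrarily Slow Approximation for Strictly Convex Continuous Time Problems with Constant Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Gonçalves and Silva discretize strictly convex linear-quadratic continuous time problems by the trapezoidal rule, assert that the limit is an optimal solution of bounded variation, and leave the order of convergence open. We show that their hypotheses imply neither bounded variation nor any order of convergence, even for constant data. There is one pair of integer constraint matrices with the following property. For every positive sequence $\varepsilon_n\to0$, some constant real right-hand side gives a problem that satisfies their hypotheses and whose optimal solution is, for all large $n$, at $L^1$ distance at least $\varepsilon_n$ from every function of variation at most $n$. The same holds for piecewise polynomials with at most $n$ pieces of degree at most $n$. These problems have no strictly feasible point. In the opposite direction, for constant data and a positive definite cost matrix, we prove without any constraint qualification that an essentially bounded optimal solution is locally an exponential polynomial outside a countable closed set.

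**Key Words.** Linear-quadratic problems, continuous time optimization, discrete approximation, lower bounds, bounded variation, chattering

## 1. Introduction

We study the optimal solution of the linear-quadratic continuous time problem

$$\begin{array}{ll}\text{Minimize}&\displaystyle\int_0^T\Big[\tfrac12x'(t)Qx(t)+a'x(t)\Big]dt\\[2mm] \text{Subject to}&\displaystyle Bx(t)-K\int_0^tx(s)\,ds\le c,\qquad x(t)\ge0,\end{array}\tag{1}$$

where all the data are constant and $Q$ is symmetric and positive definite.

Andreani, Gonçalves and Silva [1] treat this problem, and its version with time-varying data, by the trapezoidal rule. Under the hypotheses (H1)–(H3) recalled below, they state that the discrete solutions converge almost everywhere to an optimal solution of bounded variation. They defer the question of the order of convergence. In each of their numerical examples the solution consists of finitely many exponential arcs. We prove two results on how much of this picture holds for constant data.

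The first is a lower bound (Theorem 4.3). With $T,Q,a,B,K$ fixed once and for all, we can choose the real vector $c$ so that (H1)–(H3) hold and the scheme converges in $L^2$, but more slowly than any prescribed rate, both in the solution and in the cost. The bound on the solution applies to all piecewise polynomials, so neither another integration rule nor an adaptive mesh can avoid it. It also shows that [1, Lemma 4.2] is false as stated. The proof of that lemma uses Helly's theorem without a bound on the variations.

The second result limits how bad such examples can be (Theorem 5.4). An essentially bounded optimal solution of (1) consists of exponential-polynomial arcs that cover all but a countable closed set of times. No Slater, rank or controllability condition is needed. In particular, the solution has a Riemann integrable representative.

Earlier quantitative results use additional structure. Wen, Lur and Lu [16] give error bounds for a class of continuous time quadratic programs. In optimal control, Lipschitz or Hölder regularity [5, 12] and error estimates [4] are obtained under independence conditions on the active constraints. For linear costs, the form of the solutions is studied by Pullan [6] in the separated case, and by Shindin and Weiss [11] for constant coefficients in a space of measures.

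With time-varying data, irregular solutions are easy to produce, since one can prescribe $\int_0^tx$. With constant data, the known examples are the chattering solutions of Fuller (see [17]), Robbins [8], and Wang et al. [15]. Their junctions accumulate geometrically, so functions of variation $n$ approximate them exponentially well. For nonlinear systems without state constraints, Sussmann [13] obtains regularity on an open dense set in the analytic case, and Boarotto and Sigalotti [3] obtain a countable exceptional set for generic single-input time-optimal problems. We have not found either of our two results in the literature.

A prime denotes transposition and an overdot denotes the time derivative. We write $u\cdot v$ and $|u|$ for the Euclidean product and norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\operatorname{Var}w$ for the total variation. An *exponential polynomial* is a function $t\mapsto Ee^{Ft}\omega$ with constant matrices $E,F$ and a constant vector $\omega$. The letter $C$ denotes constants that may change from line to line.

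Section 2 recalls the discretization and the hypotheses. Section 3 shows how linear inequalities can force a switching pattern. The lower bounds are proved in Section 4. Section 5, which is independent of Sections 3 and 4, contains the regularity theorem. Two examples and some questions follow in Sections 6 and 7.

## 2. The Problem, its Discretization and Hypotheses

A feasible solution of (1) is a function $x\in L^2([0,T];\mathbb R^N)$ that satisfies the constraints almost everywhere. If one exists, there is a unique optimal solution $x^*$, whose cost we denote by $\mathrm{val}$.

Every feasible solution is essentially bounded under Tyndall's condition [14]:
$$v\ge0,\quad Bv\le0\quad\Longrightarrow\quad v=0.\tag{2}$$
Indeed, (2) gives $|v|\le C|(Bv)^+|$ for $v\ge0$, and Gronwall's inequality applies.

Let $h=T/n$, $t_i=ih$ and $\Delta_i=[t_i-h/2,t_i+h/2]\cap[0,T]$. For vectors $x_0,\dots,x_n$ put
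$$(\mathcal Tx)_0=\tfrac h2x_0,\qquad(\mathcal Tx)_i=h\big(\tfrac12x_0+x_1+\dots+x_{i-1}+\tfrac12x_i\big)\quad(i\ge1).$$
After its first and last block rows are multiplied by 2, the discrete problem of [1] reads
$$\begin{array}{ll}\text{Minimize}&\sum_{i=0}^n|\Delta_i|\,\big(\tfrac12x_i'Qx_i+a'x_i\big)\\[1mm] \text{Subject to}&Bx_i-K(\mathcal Tx)_i\le c,\qquad x_i\ge0\qquad(0\le i\le n).\end{array}\tag{$P_n$}$$
We write $\mathrm{val}_n$ for its value and $x^n$ for the piecewise linear interpolant of its solution.

For constant data, the hypotheses of [1] are the following.

- **(H1)** $Q$ is positive definite.
- **(H2)** Every $(P_n)$ is feasible.
- **(H3)** The cost is bounded above on the feasible set of (1).

In [1], (H2) also asks for feasibility of the discrete dual. This is automatic, because that problem has only sign constraints.

## 3. Forced Switching and Basic Results

In Sections 3 and 4 we take $T=1$, $Q=I$ and $a=0$.

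By a *system* we mean a finite list of linear inequalities in $(z,\dot z)$ with constant rational coefficients, including bounds $|\dot z_i|\le R_0$ for a positive integer $R_0$. They are imposed almost everywhere on a Lipschitz function $z:[0,1]\to\mathbb R^d$ with a prescribed initial value $z^0$. Equations count as pairs of inequalities, and second-order equations are written with extra coordinates. A *control* is the derivative of a coordinate that starts at zero.

Every system can be put in the form (1). Set $x_i=\dot z_i+R_0$ for $i\le d$ and impose $x_{d+1}=1$. Then
$$\dot z_i=x_i-R_0x_{d+1},\qquad z_i=z_i^0+\int_0^t(x_i-R_0x_{d+1})\,ds.$$
Clearing denominators gives integer matrices $B,K$, and only $c$ depends on $z^0$. We include the rows $x_i\le R:=2R_0$.

Let $p\ge2$ and $\pi_0>\max(\pi_1,\dots,\pi_{p-1})$. With indices modulo $p$, consider
$$u_i\ge0,\qquad\sum_iu_i=1,\qquad\ddot f_j=\sum_i\pi_{j-i}u_i,\qquad f_j\ge0.\tag{3}$$
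Given times $\tau_0<\tau_1<\cdots$, call a solution *cyclic* if, for every $k$, we have $u_{k\bmod p}=1$ on $(\tau_k,\tau_{k+1})$ and $f_{k\bmod p}(\tau_{k+1})=0$.

**Lemma 3.1.** *A solution of (3) on $[\tau_0,\tau_n]$ with the same initial values $(f,\dot f)$ as a cyclic solution coincides with it there.*

*Proof.* Suppose that a solution $(\tilde u,\tilde f)$ agrees with the cyclic one up to $\tau_k$, and let $j=k\bmod p$. Integrating the difference twice gives
$$0\le\tilde f_j(\tau_{k+1})=-\int_{\tau_k}^{\tau_{k+1}}(\tau_{k+1}-s)\sum_{i\ne j}(\pi_0-\pi_{j-i})\,\tilde u_i(s)\,ds .$$
Hence $\tilde u_i=0$ almost everywhere on this interval for $i\neq j$. The lemma follows by induction. $\square$

To construct cyclic solutions, take times $\tau_k$ for $k\in\mathbb Z$. Let $\beta_k$ be the $C^1$ function that vanishes up to $\tau_{k-p+1}$, has second derivative $\pi_i$ on $(\tau_{k-i},\tau_{k-i+1})$ for $0\le i<p$, and has second derivative zero afterwards. If each $\beta_k$ is nonnegative and vanishes from $\tau_{k+1}$ on, then $f_j=\sum_{k\equiv j}\beta_k$ gives a cyclic solution. We use two instances, both with $p=4$.

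*The clock.* Let $\pi=(8,-6,1,0)$, $\tau_k=1-2^{-k}$ and $I_k=(\tau_k,\tau_{k+1})$. With $\ell=|I_k|$, the values of $(\beta_k,\dot\beta_k)$ at $\tau_{k-2},\dots,\tau_{k+1}$ are
$$(0,0),\quad(8\ell^2,4\ell),\quad(4\ell^2,-8\ell),\quad(0,0).$$
The outer pieces are squares and the middle piece is concave, so $\beta_k\ge0$. The initial values are
$$f(0)=(1,\tfrac12,0,0),\qquad\dot f(0)=(-4,1,0,0).\tag{4}$$

*The oscillator.* Let $\pi=(2,-3,0,1)$ and $\tau_k=kb$, where $b>0$. The values of $(\beta_k,\dot\beta_k)$ at $\tau_{k-3},\dots,\tau_{k+1}$ are
$$(0,0),\quad(\tfrac12b^2,b),\quad(\tfrac32b^2,b),\quad(b^2,-2b),\quad(0,0),$$
and $\beta_k\ge0$ for the same reason. The initial values are
$$f(0)=b^2(1,\tfrac32,\tfrac12,0),\qquad\dot f(0)=b\,(-2,1,1,0).\tag{5}$$
Thus the inequalities of the oscillator do not involve $b$. Its period $4b$ is dictated by the initial state alone.

The clock allows the constraints to change infinitely often. We use the "big $M$" device of integer programming.

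**Lemma 3.2.** *Let $L_0,\dots,L_3$ be finite lists of rational linear inequalities in $(y,\dot y)$, and let $R_0\ge8$ be an integer. There is a system in $y$ and the clock variables whose solutions have as $y$-components exactly the functions, with the given initial value, such that $|y_i|,|\dot y_i|\le R_0$ and $L_{k\bmod4}$ holds almost everywhere on $I_k$ for every $k\ge0$.*

*Proof.* Impose the bounds, and impose the clock with initial values (4). By Lemma 3.1, $u_j$ is the indicator function of $\bigcup_{k\equiv j}I_k$. Replace each inequality $g(y,\dot y)\le0$ of $L_j$ by $g(y,\dot y)\le M(1-u_j)$, where the integer $M$ bounds $g$ on the box $|y_i|,|\dot y_i|\le R_0$. $\square$

## 4. Lower Bounds

We use the clock to restart the oscillator infinitely often, occasionally with an extremely short period. Running infinitely many steps in finite time is a familiar idea for nonconvex hybrid systems [2]. The choice of the parameter imitates the construction of Liouville numbers.

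**Proposition 4.1.** *There is a system with the following property. For every positive sequence $\delta_\nu\to0$ there is an initial value for which solutions exist, and for which every solution $z$ and every sufficiently large integer $\nu$ admit an index $i$ such that*
$$\|\dot z_i-w\|_1\ge\delta_\nu\qquad\text{for all }w:[0,1]\to\mathbb R\text{ with }\operatorname{Var}w\le\nu .$$

*Proof. Step 1: the system.* Let $\omega=(3+4\mathrm i)/5$. It is not a root of unity, because $\omega+\bar\omega=6/5$ is not an algebraic integer. For a complex number $\zeta$ with $|\zeta|=1$, put
$$b_n=16^{-n}\big(1-\operatorname{Re}(\omega^n\zeta)\big),\qquad \xi_n=16^{-n}\big(1,\operatorname{Re}(\omega^n\zeta),\operatorname{Im}(\omega^n\zeta)\big),$$
and let $r_n=(\xi_n,\xi_n\otimes\xi_n)\in\mathbb R^{12}$. Then $r_{n+1}=Dr_n$ for a rational matrix $D$. Both $b_n$ and $b_n^2$ are linear functions of $r_n$, so the state (5) with $b=b_n$ equals $Er_n$ for a rational matrix $E$. Neither $D$ nor $E$ depends on $n$ or $\zeta$.

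Take variables $r,s\in\mathbb R^{12}$ and $\varphi,\psi\in\mathbb R^4$, and a control $v$ in the unit simplex of $\mathbb R^4$. Start from $r=s=r_0$ and $\varphi=\psi=0$. Apply Lemma 3.2 to the following lists, where $\pi=(2,-3,0,1)$:

- $L_0$: $\dot r=0$.
- $L_1$: $r,s,\varphi,\psi$ have zero derivative, $s=Dr$, and $(\varphi,\psi)=Er$.
- $L_2$: $\dot s=0$, $\dot\varphi=\psi$, $\dot\psi_j=\sum_i\pi_{j-i}v_i$, and $\varphi\ge0$.
- $L_3$: $r,s,\varphi,\psi$ have zero derivative, and $r=s$.

By continuity and induction, every solution has $r=r_n$ on $I_{4n}\cup I_{4n+1}$. It therefore enters $I_{4n+2}$ with $(\varphi,\psi)=Er_n$.

Solutions exist if $R_0$ is large. On $I_{4n+2}$ run the cyclic solution of the oscillator; if $b_n=0$, keep $\varphi=\psi=0$ and $v_i=1/4$. Move $s,\varphi,\psi$ on $I_{4n}$, and $r$ on $I_{4n+2}$, at constant speed to the values required on the next interval. During the $n$th cycle $r,s,\varphi,\psi$ are $O(16^{-n})$, while the four intervals have length at least $16^{-n-1}$. Hence one $R_0$ serves for all $n$ and $\zeta$.

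*Step 2: the effect of a short period.* Let $b=b_n>0$ and $\ell=|I_{4n+2}|=16^{-n}/8$. The interval $I_{4n+2}$ contains $q=\lfloor\ell/(4b)\rfloor$ complete periods $[t,t+4b]$. By Lemma 3.1, $v_0=1$ on $(t,t+b)$ and $v_0=0$ on $(t+b,t+2b)$. Therefore
$$b=\int_t^{t+b}\big(v_0(\tau)-v_0(\tau+b)\big)d\tau\le\int_t^{t+2b}|v_0-w|+b\operatorname{Var}_{[t,t+2b]}w .$$
Summing over the periods gives $\|v_0-w\|_1\ge b(q-\nu)\ge\ell/4-b(1+\nu)$ when $\operatorname{Var}w\le\nu$. For such $w$ we obtain
$$0<1-\operatorname{Re}(\omega^n\zeta)\le\frac1{64(1+\nu)}\quad\Longrightarrow\quad\|v_0-w\|_1\ge\frac{16^{-n}}{64}.\tag{6}$$

*Step 3: the initial value.* Our system consists of two independent copies of the above, with parameters $\zeta_{\rm odd}$ and $\zeta_{\rm even}$. Choose strictly increasing integers $\nu(n)$ such that $\delta_\nu\le16^{-n}/64$ for $\nu\ge\nu(n)$.

We construct integers $n_1<n_2<\cdots$ and nondegenerate closed arcs $\Gamma_j\subset\Gamma_{j-2}$. Start with $n_1=1$ and with $\Gamma_{-1}=\Gamma_0$ equal to the unit circle. Suppose that $\Gamma_{j-1}$ is defined and that $\omega^{-n_j}$ is interior to $\Gamma_{j-2}$. By density, choose $n_{j+1}>n_j$ with $\omega^{-n_{j+1}}$ interior to $\Gamma_{j-1}$. Then choose $\Gamma_j\subset\Gamma_{j-2}$ near $\omega^{-n_j}$, but not containing it, so that
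$$0<1-\operatorname{Re}(\omega^{n_j}\zeta)\le\frac1{64(1+\nu(n_{j+1}))}\qquad(\zeta\in\Gamma_j).$$
Take $\zeta_{\rm odd}$ in all the odd arcs and $\zeta_{\rm even}$ in all the even arcs. If $\nu(n_j)\le\nu\le\nu(n_{j+1})$, then (6), applied to the copy with the parity of $j$, gives the lower bound $16^{-n_j}/64\ge\delta_\nu$. $\square$

It remains to secure (H2). It is customary to relax discrete constraints by a small tolerance; see, for example, [7]. The next lemma makes the unmodified scheme $(P_n)$ produce the tolerance itself.

**Lemma 4.2.** *Let (1) be feasible, with integer $B,K$ and with rows $x_i\le R$ for all $i$, where $R$ is a positive integer. There is a problem of the form (1) with five more variables, whose integer matrices depend only on $B,K,R$, with the following properties.*

a) *Its feasible solutions are the functions $(x(t),1,t,0,0,0)$ with $x$ feasible for the original problem.*

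b) *It satisfies (2) and (H1)–(H3), and its interpolated discrete solutions converge in $L^2$ to its optimal solution.*

c) *Its values satisfy $\mathrm{val}_n\le\mathrm{val}-\frac12\|x^*-\bar x^n\|_2^2+\frac1n$, where $x^*$ solves the original problem and $\bar x^n$ is the step function of its means on the cells $\Delta_i$.*

*Proof.* Add variables $y_1,\dots,y_5\in[0,1]$ and the following constraints, in which all integrals run from $0$ to $t$:
$$y_1=1,\qquad y_2=\int y_1,\qquad y_4=\int y_3,$$
$$\int y_4\le\tfrac12-\int y_1+\int y_2,\qquad\int y_5\le y_4+1-\int y_1.\tag{7}$$
Let $L=R\max_i\sum_j|K_{ij}|$. Keep the bounds $0\le x_i\le R$, and add $2Ly_5$ to the right side of every other original row.

The first right side in (7) equals $(1-t)^2/2$. Letting $t\to1$ gives $y_4=y_3=0$, and then $y_5=0$. This proves a). Conditions (2), (H1) and (H3) are clear.

For the discrete problem, let $x_i$ be the mean of $x^*$ on $\Delta_i$. For $t\in\Delta_i$, each coordinate of $(\mathcal Tx)_i-\int_0^tx^*$ is at most $Rh$ in absolute value. Hence the original rows are violated by at most $Lh$.

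Take $y_1=1$ and $y_5=h/2$ at every node, which absorbs this violation. Then $y_2=\mathcal Ty_1$ equals $h/2$ at node $0$ and $t_i$ at the other nodes. Take $(y_3,y_4)=(1,h/2)$ at node $n$ and $(0,0)$ elsewhere. For $i\ge1$, the first right side in (7) is $(1-t_i)^2/2+h^2/4$, and at node $0$ it is positive. The left side is zero except at node $n$, where it is $h^2/4$. The second inequality in (7) reads $hy_2/2\le y_4+1-y_2$, and holds at every node. This proves (H2).

The discrete cost of these $y$ exceeds their continuous cost by $h/4+5h^2/24+h^3/8\le h$. The discrete cost of $(x_i)$ is
$$\tfrac12\|\bar x^n\|_2^2=\tfrac12\|x^*\|_2^2-\tfrac12\|x^*-\bar x^n\|_2^2.$$
This proves c).

Finally, regard the discrete optimal solutions as step functions on the cells $\Delta_i$. They are uniformly bounded and satisfy the continuous constraints up to $O(h)$, so their weak limit points are feasible. Their costs are $\mathrm{val}_n\le\mathrm{val}+h$. Hence they converge weakly, and with convergence of norms, to the optimal solution, and so they converge in $L^2$. On $[h/2,1-h/2]$ the linear interpolants are their moving averages over windows of length $h$, and therefore have the same limit. $\square$

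We can now prove the main result of this section.

**Theorem 4.3.** *Let $T=1$, $Q=I$ and $a=0$. There are integer matrices $B,K$ satisfying (2) with the following property. For every positive sequence $\varepsilon_n\to0$ there is a constant real vector $c$ such that (1) is feasible, (H1)–(H3) hold, $x^n\to x^*$ in $L^2$, and for all sufficiently large $n$:*

a) *$\|x^*-w\|_1\ge\varepsilon_n$ for every $w$ with $\operatorname{Var}w\le n$. In particular, $x^*$ has no representative of bounded variation.*

b) *$\|x^*-w\|_1\ge\varepsilon_n$ for every piecewise polynomial $w$ with at most $n$ pieces of degree at most $n$, whatever its knots. In particular, $\|x^*-x^n\|_1\ge\varepsilon_n$.*

c) *$\mathrm{val}-\mathrm{val}_n\ge\varepsilon_n$.*

*Proof.* Write the system of Proposition 4.1 in the form (1) and enlarge it by Lemma 4.2. This fixes $B$, $K$ and $R$. Put
$$\eta_n=\max\big\{\varepsilon_n,(2\varepsilon_n+2/n)^{1/2}\big\},\qquad\nu_n=R(n+1)^2,\qquad\delta_\nu=\sup\{\eta_n:\nu_n\ge\nu\}.$$
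Then $\delta_\nu\to0$, and Proposition 4.1 provides $c$. For every large $n$, one of the original components of $x^*$ is at distance at least $\eta_n$ from all scalar functions of variation at most $\nu_n$. This gives a).

For b), truncate the corresponding component of $w$ to $[0,R]$, which does not increase the distance. Each piece has at most $n$ intervals of monotonicity. Hence the truncation has a representative of variation at most $R(n^2+n)\le\nu_n$.

For c), each component of $\bar x^n$ has variation at most $Rn$. Lemma 4.2 c) then gives $\mathrm{val}-\mathrm{val}_n\ge\eta_n^2/2-1/n\ge\varepsilon_n$. $\square$

## 5. Regularity of the Optimal Solution

We return to general constant data with $Q$ positive definite. We suppose that (1) is feasible and that $x^*$ is essentially bounded.

Put $z(t)=\big(1,Q^{1/2}\int_0^tx^*\big)$. This function is Lipschitz and never zero. In these coordinates the cost is $\int(\frac12|\dot z|^2+\hat a\cdot\dot z)$ for a constant vector $\hat a$. All the constraints, including $x\ge0$, take the form
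$$\sigma(z,\dot z)\ge0,\qquad\sigma(\eta,\theta)=\hat K\eta-\hat B\theta .$$
For a curve $y$ we write $\sigma[y]=\sigma(y,\dot y)$.

Let $\Sigma$ be the closed set of times having no neighborhood in $[0,T]$ on which $z$ is an exponential polynomial. **Throughout this section we assume that $\Sigma$ is uncountable**, and we derive a contradiction. The argument first produces multipliers near part of $\Sigma$, and then compares $z$ with solutions of a linear differential equation. Differentiation along accumulating singular times is also used in [3]. The comparison rests on the monotonicity of convex Hamiltonian systems [10].

Call a nonempty set of real numbers *thick* if every one-sided neighborhood of each of its points contains uncountably many of its points. Every uncountable set of reals becomes thick after countably many points are removed.

Choose a linear subspace $H$ of least dimension such that $(z,\dot z)\in H$ almost everywhere on some open interval $J$ containing uncountably many points of $\Sigma$. From now on we omit the rows of $\sigma$ that vanish on $H$. Minimality gives:

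**(M)** No row $\sigma_j[z]$ vanishes almost everywhere on a subinterval of $J$ that contains uncountably many points of $\Sigma$.

Let $X$ be the projection of $H$ on its first factor. Since $z$, and hence $\dot z$, lies in $X$ on $J$, minimality gives $H\subset X\times X$. It also shows that the first coordinate of $\theta$ is zero for $(\eta,\theta)\in H$. We can write
$$H=\{(\eta,A\eta+u):\eta\in X,\ u\in U\}$$
with a linear map $A:X\to X$ and a subspace $U\subset X$.

A locally Lipschitz curve $y$ is *admissible* if $(y,\dot y)\in H$ almost everywhere. Let $\mathcal R$ be the smallest $A$-invariant subspace containing $U$. An admissible curve that meets $\mathcal R$ stays in $\mathcal R$. By Kalman's controllability criterion, on any interval each $\xi\in\mathcal R$ is joined to $0$ by a smooth admissible curve depending linearly on $\xi$.

**Lemma 5.1.** *There are curves $z_k$ with $\dot z_k\to\dot z$ in $L^2$, functions $\mu_k\ge0$ in $L^2$, and absolutely continuous $p_k$, such that $\int_J\mu_k\cdot\sigma[z]\to0$ and, almost everywhere,*
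$$\dot p_k\cdot\eta+p_k\cdot\theta=\dot z_k\cdot\theta-\mu_k\cdot\sigma(\eta,\theta)\qquad\text{for all }(\eta,\theta)\in H.\tag{8}$$

*Proof.* In this proof we use all the rows of $\sigma$. Let $z_k$ minimize the cost plus $\frac k2\int_0^T|\sigma[\cdot]^-|^2$ among the $H^1$ curves that start at $z(0)$ and have first coordinate $1$. The penalized values are at most $\mathrm{val}$. Hence the weak limit points are feasible and optimal and the costs converge, so $\dot z_k\to\dot z$ in $L^2$.

Let $\mu_k=k\,\sigma[z_k]^-$. Stationarity says that
$$\int_0^T(\dot z_k+\hat a)\cdot\dot y=\int_0^T\mu_k\cdot\sigma[y]$$
whenever $y(0)=0$ and the first coordinate of $y$ is zero. Put $p_k(t)=\int_t^T\hat K'\mu_k-\hat a$. Then $p_k=\dot z_k+\hat B'\mu_k$ in all coordinates except the first, which gives (8).

Take $y=z-z_k$ and use $\mu_k\cdot\sigma[z_k]\le0$. This gives
$$0\le\int_0^T\mu_k\cdot\sigma[z]\le\int_0^T(\dot z_k+\hat a)\cdot(\dot z-\dot z_k)\to0 .$$
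The omitted rows contribute nothing to (8) or to the integral over $J$. $\square$

For admissible $y$, integration of (8) gives
$$[p_k\cdot y]_s^t=\int_s^t\dot z_k\cdot\dot y-\int_s^t\mu_k\cdot\sigma[y].\tag{9}$$

**Lemma 5.2.** *Let $S\subset\mathbb R$ be uncountable and let $w:S\to\mathbb R^d\setminus\{0\}$. Let $W$ be a subspace of least dimension that contains $w(t)$ for uncountably many $t$. Let $Y$ be a finite dimensional space, and let $G\subset W\times Y$ be defined by finitely many homogeneous linear inequalities $g_i\ge0$. Suppose that the projection of $G$ on $W$ contains $w(t)$ for uncountably many $t$.*

*Then there are a linear map $\Phi:W\to Y$, a compact set $O\subset W$ and a thick set $S_1\subset S$ with $w(S_1)\subset O$, such that each function $\omega\mapsto g_i(\omega,\Phi\omega)$ is either zero on $W$ or positive on $O$.*

*Proof.* The projection of $G$ is a polyhedral cone spanning $W$. Its boundary lies in finitely many proper subspaces, each of which contains $w(t)$ for only countably many $t$. Hence it has an interior point $\omega_0\ne0$ every neighborhood of which contains $w(t)$ for uncountably many $t$.

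Linear maps commute with taking relative interiors of convex sets [9, Theorem 6.6]. So some $(\omega_0,y_0)$ lies in the relative interior of $G$. Choose a linear $\Phi$ with graph in $\operatorname{span}G$ and $\Phi\omega_0=y_0$. Each $g_i$ either vanishes on $\operatorname{span}G$ or is positive at $(\omega_0,y_0)$. Take for $O$ a small closed ball about $\omega_0$. $\square$

To verify the hypothesis of this lemma we use a consequence of Farkas' lemma:

**(F)** A finite system of linear inequalities that can be satisfied with arbitrarily small error has an exact solution.

**Lemma 5.3.** *There are a compact interval $J_1\subset J$ containing uncountably many points of $\Sigma$, a number $\lambda\in\{0,1\}$, a function $p$ of bounded variation, and a componentwise nondecreasing function $M$, such that for $s<t$ in $J_1$*
$$[p]_s^t\cdot\eta+\Big(\int_s^tp\Big)\cdot\theta=\lambda[z]_s^t\cdot\theta-[M]_s^t\cdot\sigma(\eta,\theta)\qquad\text{for }(\eta,\theta)\in H,\tag{10}$$
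$$[p\cdot y]_s^t=\lambda\int_s^t\dot z\cdot\dot y-\int_s^t\sigma[y]\cdot dM\qquad\text{for admissible }y\in C^1,\tag{11}$$
$$[p\cdot z]_s^t=\lambda\int_s^t|\dot z|^2.\tag{12}$$
*If $\lambda=0$, there is no $t\in J_1$ at which $p(t)$ is orthogonal to $\mathcal R$.*

*Proof. Step 1: a linear flow.* Let $V$ be a subspace of least dimension that contains $z(t)$ for uncountably many $t\in\Sigma\cap J$. Take $t$ in a thick set of such times, and $t_i\downarrow t$ in the same set. The mean $(\bar z,v)$ of $(z,\dot z)$ on $[t,t_i]$ lies in $H$ and satisfies $v\in V$ and $\sigma(\bar z,v)\ge0$. Moreover $\bar z\to z(t)$. By (F), $z(t)$ lies in the first projection of
$$\{(\xi,v)\in H\cap(V\times V):\sigma(\xi,v)\ge0\}.$$

Lemma 5.2 gives a linear map $F:V\to V$ with graph in $H$, a compact set $O$, and a thick set $S_1\subset\Sigma\cap J$ with $z(S_1)\subset O$. The rows of $\sigma$ fall into two classes. *Null* rows vanish on the graph of $F$. For some $\kappa,r>0$, the remaining *positive* rows are at least $\kappa$ along $e^{F\tau}\xi$ whenever $\xi\in O$ and $|\tau|\le r$.

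For $s<t$ in $S_1$ with $t-s\le r$, define
$$y_{s,t}(\tau)=\begin{cases}0,&\tau\le s,\\ z(\tau)-e^{F(\tau-s)}z(s),&s\le\tau\le t,\\ e^{F(\tau-t)}z(t)-e^{F(\tau-s)}z(s),&\tau\ge t.\end{cases}$$
This curve is admissible, and it lies in $V\cap\mathcal R$ for $\tau\ge t$. For a null row, $\sigma_j[y_{s,t}]$ equals $\sigma_j[z]$ on $[s,t]$ and vanishes elsewhere.

*Step 2: an estimate for the multipliers.* Take $\alpha<\beta$ in $S_1$ with $\beta-\alpha\le r$. We use three quantities:

- $m_k$ is the sum of $\int_\alpha^\beta\mu_{k,j}$ over the positive rows;
- $\gamma_k$ is the norm of the projection of $p_k(\beta)$ on $V\cap\mathcal R$;
- $\rho_k(t)$ is the norm of the projection of $p_k(t)$ on $\mathcal R$.

Apply (9) to $y_{\alpha,\beta}$ on $[\alpha,\beta]$. Since $|y_{\alpha,\beta}(\beta)|\le C_1(\beta-\alpha)$ and $\int_J\mu_k\cdot\sigma[z]$ is bounded, we get
$$\kappa m_k\le C+C_1(\beta-\alpha)\gamma_k .$$
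Next apply (9) on $[t,\beta]$ to $e^{F(\tau-\beta)}\xi$, for unit vectors $\xi\in V\cap\mathcal R$. This gives
$$\gamma_k\le C_2\big(1+\rho_k(t)+m_k\big)\qquad(\alpha\le t\le\beta).$$
The constants $C_1,C_2$ do not depend on $\alpha,\beta,t,k$. Fix $\alpha,\beta$ with $C_1C_2(\beta-\alpha)\le\kappa/2$. Then
$$m_k+\gamma_k\le C\big(1+\rho_k(t)\big)\qquad(\alpha\le t\le\beta).\tag{13}$$

To treat the null rows, we use time invariance. Choose $\alpha_1<\beta_1$ in $S_1$, with $d=\beta_1-\alpha_1$ so small that $J_1=[\alpha+d,\beta-d]$ has a point of $S_1$ in its interior. Put
$$Y(\tau)=\int_{\alpha-\alpha_1}^{\beta-\beta_1}y_{\alpha_1,\beta_1}(\tau-s)\,ds .$$
This curve is admissible, with $Y(\alpha)=0$ and $Y(\beta)\in V\cap\mathcal R$. For every null row, $\sigma_j[Y]\ge0$, and on $J_1$
$$\sigma_j[Y]=\int_{\alpha_1}^{\beta_1}\sigma_j[z]>0$$
by (M). The positive rows of $\sigma[Y]$ are bounded on $[\alpha,\beta]$. So (9), applied to $Y$ on $[\alpha,\beta]$, bounds $\int_{J_1}\mu_{k,j}$ by $C(1+m_k+\gamma_k)$ for each null row. With (13), this yields
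$$\Lambda_k:=1+\int_{J_1}|\mu_k|\le C\big(1+\rho_k(t)\big)\qquad(t\in J_1).\tag{14}$$

*Step 3: passage to the limit.* We modify $p_k$ without affecting (8) or $\rho_k$. First project it on $X$. Let $t_*$ be the left endpoint of $J_1$, and let $q_k$ be the component of $p_k(t_*)$ orthogonal to $\mathcal R$. The function $q(t)=e^{-A'(t-t_*)}q_k$, with the adjoint taken in $X$, stays orthogonal to $\mathcal R$. It satisfies $\dot q\cdot\eta+q\cdot\theta=0$ on $H$. Subtracting it, we may assume that $p_k(t_*)\in\mathcal R$.

Testing (9) on $J_1$ with curves that join points of $\mathcal R$ to $0$ gives $|p_k(t_*)|\le C\Lambda_k$. Testing (8) with $(\eta,A\eta)$ gives $|\dot p_k|\le C(|p_k|+|\dot z_k|+|\mu_k|)$. By Gronwall's inequality, the functions $p_k/\Lambda_k$ are uniformly bounded on $J_1$, and so are their variations.

By Helly's theorem, along a subsequence $1/\Lambda_k\to\lambda$ and
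$$p_k(t)/\Lambda_k\to p(t),\qquad\Lambda_k^{-1}\int_{t_*}^t\mu_k\to M(t)\qquad\text{for every }t\in J_1 .$$
Now (10) follows by integrating (8). Identity (11) follows from (9) and the Helly–Bray theorem, and (12) follows from (9) with $y=z$. If $\lambda>0$, divide $\lambda,p,M$ by $\lambda$. If $\lambda=0$, then (14) shows that the projection of $p(t)$ on $\mathcal R$ has norm at least $1/C$ for every $t\in J_1$. $\square$

**Theorem 5.4.** *Let the data of (1) be constant, with $Q$ symmetric and positive definite. Suppose that (1) is feasible and that its optimal solution $x^*\in L^2$ is essentially bounded, as it is under (2). Then there is a countable closed set $\Sigma\subset[0,T]$ such that, on each component of $[0,T]\setminus\Sigma$, the function $x^*$ coincides almost everywhere with an exponential polynomial.*

*Proof.* By analytic continuation, it suffices to contradict our standing assumption that $\Sigma$ is uncountable.

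*Step 1: a linear flow of primal-dual solutions.* Let $S$ be the set of points of $\Sigma\cap J_1$ at which $p$ is continuous. Put $w=(z,p)$, and let $W$ be a subspace of least dimension containing $w(t)$ for uncountably many $t\in S$. Take $t$ in a thick set of such times, and $t_i\downarrow t$ in the same set.

On $[t,t_i]$, let $\bar z,\bar p$ be the means of $z,p$, and let $v,q,m$ be the difference quotients of $z,p,M$. Then $(v,q)\in W$, $(\bar z,v)\in H$, $m\ge0$ and $\sigma(\bar z,v)\ge0$. From (10), (12) and Jensen's inequality,
$$q\cdot\bar z+\bar p\cdot v=\lambda|v|^2-m\cdot\sigma(\bar z,v),\qquad q\cdot z(t_i)+p(t)\cdot v\ge\lambda|v|^2 .$$
Since $z$ is Lipschitz and $p$ is continuous at $t$, it follows that
$$0\le m\cdot\sigma(\bar z,v)\le q\cdot\big(z(t_i)-\bar z\big)+\big(p(t)-\bar p\big)\cdot v\longrightarrow0 .$$
Along a subsequence there is therefore a set $I$ of rows such that $m_j\to0$ for $j\in I$ and $\sigma_j(\bar z,v)\to0$ for $j\notin I$.

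Let $G_I$ be the polyhedral cone of all $(\xi,\pi;v,q,m)$ such that $(\xi,\pi),(v,q)\in W$, $(\xi,v)\in H$, and
$$q\cdot\eta+\pi\cdot\theta=\lambda v\cdot\theta-m\cdot\sigma(\eta,\theta)\quad\text{for all }(\eta,\theta)\in H,\tag{15}$$
$$m\ge0,\qquad\sigma(\xi,v)\ge0,\qquad m_j=0\ \ (j\in I),\qquad\sigma_j(\xi,v)=0\ \ (j\notin I).\tag{16}$$
The difference quotients satisfy these conditions at $(\xi,\pi)=w(t)$ with errors tending to zero. By (F), $w(t)$ lies in the projection of $G_I$.

One set $I$ occurs for uncountably many $t$. Lemma 5.2 then gives a linear map $\Phi=(\mathcal F,\Psi)$, with $\mathcal F:W\to W$ providing $(v,q)$ and $\Psi$ providing $m$. It also gives a compact set $O$ and a thick set $S_2\subset S$ with $w(S_2)\subset O$.

For $s\in S_2$ put
$$(z^s,p^s)(t)=e^{\mathcal F(t-s)}w(s),\qquad\mu^s=\Psi(z^s,p^s).$$
The curves $z^s$ are admissible. By (15), for every admissible $y$,
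$$\frac d{dt}(p^s\cdot y)=\lambda\dot z^s\cdot\dot y-\mu^s\cdot\sigma[y].\tag{17}$$
There are $\kappa,r>0$ such that each row of $\mu^s$ and of $\sigma[z^s]$ is either identically zero or at least $\kappa$ for $|t-s|\le r$. Which alternative holds does not depend on $s$.

*Step 2: comparison.* Take $\alpha<\beta$ in $S_2$ with $\ell=\beta-\alpha\le r$. All integrals below are over $[\alpha,\beta]$. For $s\in\{\alpha,\beta\}$, the relations (11), (12), (16) and (17) give
$$E_s:=\big[(p-p^s)\cdot(z-z^s)\big]_\alpha^\beta=\lambda\int|\dot z-\dot z^s|^2+\int\sigma[z^s]\cdot dM+\int\mu^s\cdot\sigma[z].\tag{18}$$
All three terms on the right are nonnegative.

Put $\tilde z=z^\beta-z^\alpha$ and $\tilde p=p^\beta-p^\alpha$. Evaluating the brackets gives $E_\alpha=\tilde p(\beta)\cdot\tilde z(\beta)$ and $E_\beta=-\tilde p(\alpha)\cdot\tilde z(\alpha)$. By (16), $(\mu^\beta-\mu^\alpha)\cdot\sigma[\tilde z]=0$. Hence (17) yields
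$$E_\alpha+E_\beta=\lambda\int|\dot{\tilde z}|^2.\tag{19}$$

*Step 3: the case $\lambda=0$.* By (18) and (19), $\int\mu^\alpha\cdot\sigma[z]=0$. Each row of $\mu^\alpha$ is zero or positive throughout $[\alpha,\beta]$, so (M) forces $\mu^\alpha=0$. By (17), $p^\alpha\cdot y$ is then constant for every admissible $y$. Joining points of $\mathcal R$ to $0$ shows that $p(\alpha)=p^\alpha(\alpha)$ is orthogonal to $\mathcal R$. This contradicts Lemma 5.3.

*Step 4: the case $\lambda=1$.* Let $D=\max_{[\alpha,\beta]}|\dot{\tilde z}|$. In this step the constants do not depend on $\alpha,\beta$. We have $D\le C$ because $O$ is compact, and $E_\alpha\le\ell D^2$ by (19). We show that $D=0$ when $\ell$ is small.

Let $H_1\subset H$ consist of the pairs $(\xi,v)$ that arise from $(\xi,\pi)\in W$ and $(v,q)=\mathcal F(\xi,\pi)$. Let $X_1$ be its first projection. Then $H_1\subset X_1\times X_1$, and we fix a linear map $A_1:X_1\to X_1$ with graph in $H_1$. A row $\sigma_j$ that does not vanish on $H_1$ satisfies $\sigma_j[z^\alpha]\ge\kappa$ and $\mu_j^\alpha=\mu^\beta_j=0$.

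Let $P$ be the projection of $\tilde p$ on $X_1$. By (15),
$$\dot P\cdot\eta+P\cdot\theta=\dot{\tilde z}\cdot\theta\qquad\text{for }(\eta,\theta)\in H_1 .$$
The pair $(0,\dot{\tilde z}-A_1\tilde z)$ lies in $H_1$. Using it gives $(\dot{\tilde z}-P)\cdot(\dot{\tilde z}-A_1\tilde z)=0$, and therefore $|\dot{\tilde z}|\le|P|+|A_1\tilde z|$. Using the pairs $(\eta,A_1\eta)$ gives $|\dot P|\le C(|P|+|\dot{\tilde z}|)$. By Gronwall's inequality,
$$D\le C\big(|\tilde z(\beta)|+|P(\beta)|\big).$$

We estimate the two terms. By (18),
$$|\tilde z(\beta)|=\Big|\int(\dot z-\dot z^\alpha)\Big|\le(\ell E_\alpha)^{1/2}.$$
For a unit vector $\eta\in X_1$, apply (11) and (17) to $y(t)=e^{A_1(t-\beta)}\eta$. Since $\mu^\alpha\cdot\sigma[y]=0$, we get
$$P(\beta)\cdot\eta=\int(\dot z-\dot z^\alpha)\cdot\dot y-\int\sigma[y]\cdot dM .$$
Every row satisfies $|\sigma_j[y]|\le C\sigma_j[z^\alpha]$. Thus (18) gives $|P(\beta)|\le C\big((\ell E_\alpha)^{1/2}+E_\alpha\big)$. Altogether,
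$$D\le C\big(\ell D+\ell D^2\big)\le C\ell D .$$

As $S_2$ is thick, we may take $\ell$ so small that $D=0$. Then $E_\alpha=0$, and (18) gives $z=z^\alpha$ on $[\alpha,\beta]$. So $z$ is an exponential polynomial there, although $(\alpha,\beta)$ contains points of $\Sigma$. This is the required contradiction. $\square$

## 6. Examples

**Example 6.1.** Six variables suffice to destroy bounded variation and to make $\Sigma$ infinite. Take $T=1$, $Q=I$, $a=0$ and indices modulo 3. Let $(\alpha_j)=(1,\frac12,0)$ and $(\gamma_j)=(0,5,4)$. Consider variables $u_j,g_j\ge0$ subject to $u_0+u_1+u_2=1$ and
$$g_j=\gamma_j+\int_0^t(8u_j-6u_{j-1}+u_{j-2})\,ds,\qquad\alpha_j+\int_0^t\Big(g_j-4\sum_iu_i\Big)ds\ge0 .$$
This is the clock with $p=3$, $\pi=(8,-6,1)$ and $g_j=\dot f_j+4$; the functions $\beta_k$ are unchanged. By Lemma 3.1 there is exactly one feasible solution. In it, $u_j$ is the indicator function of the union of the intervals $(1-2^{-k},1-2^{-k-1})$ with $k\equiv j$.

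**Example 6.2.** Constant data cannot be replaced by smooth data in Theorem 5.4, even if one asks only for continuity almost everywhere. Let $b\ge0$ be a $C^\infty$ function whose zero set in $[0,1]$ is a Cantor set $Z$ of positive measure. Minimize $\int_0^1(\frac12x^2-x)$ subject to $b(t)x\le0$ and $0\le x\le1$. The optimal solution is the indicator function of $Z$. Each of its representatives is discontinuous at every density point of $Z$.

## 7. Final Considerations

For constant data and a positive definite cost matrix, the structure seen in the examples of [1] persists qualitatively. A bounded optimal solution consists of exponential-polynomial arcs outside a countable closed set. Under (H1)–(H3) this structure carries no quantitative information: the solution can have infinite variation, and its piecewise polynomial approximations can converge arbitrarily slowly. An error estimate therefore needs a further hypothesis. Our examples have no strictly feasible point, and they do not exclude rates under constraint qualifications.

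We leave three questions open.

1. Which countable closed sets occur as $\Sigma$?
2. Can essential boundedness be removed from Theorem 5.4?
3. What is the least number of variables for which Theorem 4.3 holds?
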